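# Rate functions for Na+ channel inactivation that are compatible with a given gating charge

Claude

*Autonomous unpublished manuscript*

**Abstract**

> Saturating rate functions for Na+ channel inactivation have been derived from master equations in which the transition has two stages. We determine all the rate functions that can be derived when any number of states and pathways is allowed, assuming exponential elementary rates, microscopic reversibility and a gating charge of at most $z$. The inactivation gate can approach two-state kinetics if and only if its two rate functions are a common positive mixture of sigmoids of valence $z$, divided by two partition functions. Parallel two-stage pathways always suffice. If the step response from one fixed holding potential approaches a single exponential, or $m^3h$ with $\tau_h>2\tau_m$, with nonzero amplitudes, then each time constant is analytic in a strip of complex potentials. Its logarithmic slope $r$ satisfies the sharp bound $r^2+2|r'|\le z^2$, with potential in units of $k_BT/e$. The Hodgkin-Huxley formula for $\tau_h$, taken as exact, requires at least 3.68 charges, and 3.75 are sufficient. If the holding potentials may become infinite, any continuous positive rate functions on a compact range of potentials can be imitated with an arbitrarily small charge.

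## INTRODUCTION

In the Hodgkin-Huxley (HH) description of the squid axon, the Na+ conductance is proportional to $m^3h$, and inactivation obeys

$$\frac{dh}{dt}=\alpha(1-h)-\beta h, \tag{1}$$

where the recovery rate $\alpha$ is exponential in the potential and the inactivation rate $\beta$ is a sigmoid [1]. Later experiments showed that inactivation is coupled to activation [2], and that the recovery rate saturates in hippocampal neurons [3]. These rate functions are therefore not those of a single transition over a barrier.

Vaccaro [4] accounted for saturation by a two-stage process, in which the motion of the domain IV voltage sensor precedes the binding of the inactivation motif. Eliminating the intermediate state gives a sigmoid, and coupling to an activation sensor gives a saturating recovery rate. The method has been extended to several sensors [5] and to K+ channels [6]. Non-exponential rates have also been obtained from diffusion [7] and from nonlinear free energies [8]. Each of these studies begins with a mechanism. They leave open whether further stages would produce new rate functions, and whether some empirical formulas are beyond the reach of every mechanism.

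At equilibrium, the limiting slope of the open probability gives information about the gating charge that does not depend on the kinetic scheme [9,10]. For kinetics, Peletier and Schlichting [11] reduced a given fast reversible network to one transition governed by its effective conductance. Pierse and Dudko [12] found signatures of multiple pathways in the response to force. Liang and Bao [13] bounded the sensitivity of a mean first-passage time to each rate, but their bound for a change of many rates grows with the network. We know of no description of the set of possible rate functions. Our starting point is classical in circuit synthesis [14] and in the theory of composites [15,16], where an effective conductance is represented by a positive measure.

In this paper we find that set for reversible master equations with exponential rates and bounded charge, and show that the two-stage process of [4] generates all of it (Theorem 1). No separation of time scales is assumed in deriving the restriction. We then obtain a restriction on the time constants of the macroscopic current, when it has the HH form with nonzero amplitudes and $\tau_h>2\tau_m$ (Theorem 2). One fixed holding potential is enough for this. Finally, we show that the restriction disappears when the holding potentials are allowed to become infinite (Theorem 3).

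## TWO-STAGE PATHWAYS AND THE RATE FUNCTIONS OF A Na CHANNEL

Let $u=eV/k_BT$. A *scheme of charge* $z>0$ is a master equation on a finite connected graph, with rates

$$k_{ij}(u)=\frac{c_{ij}(u)}{w_i(u)},\qquad w_i(u)=w_ie^{q_iu},\qquad c_{ij}(u)=c_{ji}(u)=c_{ij}e^{s_{ij}u}. \tag{2}$$

The prefactors $w_i$ and $c_{ij}$ are positive, the state charges $q_i$ lie in $[0,z]$, and each barrier charge $s_{ij}$ lies between $q_i$ and $q_j$, endpoints included. This is the usual Eyring form with microscopic reversibility. The number of states and the prefactors are unrestricted, and activation may be coupled to inactivation in any way.

The equilibrium probabilities $\pi_i(u)$ are proportional to $w_i(u)$. The generator is $Q=-W^{-1}L$, where $W=\mathrm{diag}(w_i(u))$ and $L$ is the symmetric matrix defined by

$$f^TLf=E_u(f)=\sum_{\text{edges}}c_{ij}(u)(f_i-f_j)^2 .$$

Consider the two-stage process $h_1\rightleftharpoons h_2\rightleftharpoons h_3$ with state charges $0,z,z$ and conductances $\mu/(1-\theta)$ and $\mu e^{zu}/\theta$, where $0<\theta<1$. Only its first backward rate depends on the potential. The conductance of the two stages in series is

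$$\frac{\mu}{1-\theta+\theta e^{-zu}}. \tag{3}$$

Divided by the weight of $h_1$, this is the inactivation rate $\alpha_i\gamma_i/(\beta_i+\gamma_i)$ of [4]. Let $\mathcal S_z$ be the set of mixtures

$$G(u)=\int_{[0,1]}\frac{d\mu(\theta)}{1-\theta+\theta e^{-zu}}, \tag{4}$$

where $\mu$ is a finite positive measure. Let $\Omega_z$ be the strip $|\mathrm{Im}\,u|<\pi/z$, which $K=e^{zu}$ maps onto $\mathbb C\setminus(-\infty,0]$.

We use the representation theorem for complete Bernstein functions [17, Theorem 6.2]. A nonnegative function of $K>0$ extends analytically to the slit plane, with nonnegative imaginary part in the upper half-plane, if and only if it equals

$$a+bK+\int_{(0,\infty)}\frac{K}{K+t}\,d\sigma(t),\qquad a,b\ge0,\quad \sigma\ge0,\quad\int\frac{d\sigma(t)}{1+t}<\infty .$$

With $\theta=t/(1+t)$, these functions are exactly the members of $\mathcal S_z$.

**Lemma.** *(a) If a sequence in $\mathcal S_z$ converges at every point of an interval, its limit agrees there with a member of $\mathcal S_z$.*

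*(b) Let $\ell_1,\dots,\ell_n$ be real affine functions of a vector $f$, and let $c_j>0$ and $0\le s_j\le z$. Then $\min_f\sum_jc_je^{s_ju}\ell_j(f)^2$ belongs to $\mathcal S_z$.*

For (a), the kernel in Eq. (4) is positive and continuous in $\theta$. The measures therefore have bounded mass, and a subsequence converges weakly.

For (b) we use the argument of [15,16]. The vector $y=(\ell_j(f))$ ranges over a real affine space $y^0+U$. For $K$ in the slit plane, the coefficients $d_j=c_jK^{s_j/z}$ have arguments between $0$ and $\arg K$. Hence $\sum d_j|v_j|^2\ne0$ for every nonzero complex vector $v$. It follows that the stationarity equations

$$\sum_jd_jy_jv_j=0\quad\text{for all }v\in U+iU$$

have a unique solution $y\in y^0+U+iU$, which is analytic in $K$. The function $\sum d_jy_j^2$ is then an analytic continuation of the minimum. Taking $v=\bar y-y$ shows that it equals $\sum d_j|y_j|^2$, whose imaginary part is nonnegative when $\mathrm{Im}\,K>0$. This proves (b).

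Now divide the states into a permissive set $P$ and an inactivated set $B$. Let $h^P(t,u)$ and $h^B(t,u)$ be the probabilities of $P$ at time $t$ during a clamp at $u$, when the initial distribution is $\pi(u)$ conditioned on $P$ and on $B$ respectively. These are the relaxations seen in a stationary record of the gate.

A pair of positive functions $\alpha,\beta$ on an open interval $J$ is *realizable with charge* $z$ if, along some sequence of schemes of charge $z$, the functions $h^P$ and $h^B$ converge for all $t>0$ and $u\in J$ to the solutions of Eq. (1) with $h(0)=1$ and $h(0)=0$.

**Theorem 1.** *The pair $\alpha,\beta$ is realizable with charge $z$ if and only if, on $J$,*

$$\alpha=\frac{G}{Z_B},\qquad\beta=\frac{G}{Z_P},\qquad Z_{P,B}(u)=\int_{[0,z]}e^{qu}\,d\nu_{P,B}(q), \tag{5}$$

*for a nonzero $G\in\mathcal S_z$ and nonzero finite positive measures $\nu_P,\nu_B$.*

*The schemes may then be chosen so that $P$ and $B$ communicate only through parallel two-stage pathways of the form (3). Under any finite sequence of voltage steps from equilibrium, their probabilities of $P$ and $B$ at any finite set of times converge jointly to those of the two-state process with rates (5).*

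To prove necessity, consider first a single scheme. Let $Z_P$ and $Z_B$ be the sums of $w_i(u)$ over $P$ and $B$, and let $\chi$ be the indicator of $P$. For $\lambda>0$, the Lemma shows that

$$\Phi_\lambda(u)=\min_f\Big\{E_u(f)+\lambda\sum_iw_i(u)(f_i-\chi_i)^2\Big\} \tag{6}$$

belongs to $\mathcal S_z$. The minimizer is $f=\lambda(\lambda-Q)^{-1}\chi$, and the minimum is $\lambda\sum_{i\in P}w_i(u)(1-f_i)$. Reversibility gives $Z_P(1-h^P)=Z_Bh^B$, and therefore

$$\lambda^2\int_0^\infty e^{-\lambda t}(1-h^P)\,dt=\frac{\Phi_\lambda}{Z_P},\qquad\lambda^2\int_0^\infty e^{-\lambda t}h^B\,dt=\frac{\Phi_\lambda}{Z_B}. \tag{7}$$

Along a realizing sequence, the left sides converge to $\beta\lambda/(\lambda+\omega)$ and $\alpha\lambda/(\lambda+\omega)$, where $\omega=\alpha+\beta$. Multiply all weights and conductances of each scheme by a constant so that $\sum w_i=1$. Pass to a subsequence on which the distributions of charge over $P$ and $B$ converge weakly, to $\nu_P$ and $\nu_B$.

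From now on $Z_P$ and $Z_B$ denote the limits. Their ratio is $\alpha/\beta$ and $Z_P(0)+Z_B(0)=1$, so neither measure is zero. By part (a) of the Lemma, $Z_P\beta\lambda/(\lambda+\omega)$ agrees on $J$ with a member of $\mathcal S_z$. Letting $\lambda\to\infty$, so does $G=\beta Z_P=\alpha Z_B$.

To prove sufficiency, assume first that the three measures have finitely many atoms, and that $\mu$ has masses $\mu_j$ at points $\theta_j\in(0,1)$. For each atom of $\nu_P$ or $\nu_B$, introduce a *main* state in $P$ or $B$ with that charge and weight. Add states $p\in P$ of charge $0$, $b\in B$ of charge $z$, and $x_j\in P$ of charge $z$, each with weight prefactor $\varepsilon$.

Join each main state of $P$ to $p$, and each main state of $B$ to $b$, with conductance prefactor $1/\varepsilon$ and any allowed barrier charge. Make $p\rightleftharpoons x_j\rightleftharpoons b$ the two-stage pathway (3) with parameters $\mu_j,\theta_j$.

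Let $g$ be a function on the main states, extended by zero. The vector $f=\lambda(\lambda-Q)^{-1}g$ minimizes the expression in Eq. (6) with $g$ in place of $\chi$, and $|f_i|\le\max|g|$. The minimum stays bounded as $\varepsilon\to0$, so the differences of $f$ across the fast edges tend to zero. Any limit of $f$ thus has one value $f_P$ on $p$ and its main states, and one value $f_B$ on $b$ and its main states. Comparison with trial vectors of this kind, followed by minimization over the values at the $x_j$, shows that the limit minimizes

$$G(u)(f_P-f_B)^2+\lambda\sum_{i\ \text{main}}w_i(u)(f_i-g_i)^2 .$$

This is the resolvent problem for the two-state process with rates (5), applied to the weighted means of $g$ over the two groups.

The functions $g^TWe^{tQ}g$ are bounded and nonincreasing in $t$. Their Laplace transforms have just been shown to converge to that of a continuous function. By Helly's theorem and uniqueness of the transform, they converge locally uniformly for $t>0$. Polarization in $g$ then gives, for main states $i$ and $j$,

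$$(e^{tQ})_{ij}\longrightarrow T_t(X,Y)\,\frac{w_j(u)}{Z_Y(u)},\qquad i\in X,\ j\in Y,\quad X,Y\in\{P,B\}, \tag{8}$$

where $T_t$ is the two-state transition matrix.

The limits sum to one over $j$, so the added states have vanishing probability, as they also do at equilibrium. The Markov property gives the statement about voltage steps. The argument is unchanged if $u$ is replaced by a convergent sequence, so the convergence is also locally uniform in $u$.

General measures are weak limits of atomic ones of the kind just used, and the rates (5) then converge locally uniformly. A diagonal sequence completes the proof.

That is, a third stage or a more elaborate network gives nothing that cannot be approached with parallel two-stage pathways between two rapidly equilibrating groups of states. If the steady state is a Boltzmann curve with the full charge, $\beta/\alpha\propto e^{zu}$, then $\nu_B$ is proportional to $\nu_P$ translated by $z$. Hence $\nu_P$ is concentrated at $0$, and the possible inactivation rates are precisely the nonzero mixtures (4). The HH function $\beta_h$ has the form of a single term. The HH function $\alpha_m$, which is fitted by one two-stage process in [4], has the form of the uniform mixture

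$$\frac{zu}{1-e^{-zu}}=\int_0^1\frac{d\theta}{1-\theta+\theta e^{-zu}} .$$

The conditions $\alpha Z_B=G=\beta Z_P$ are linear in the three measures. Testing rates measured at finitely many potentials, with error bars, against all schemes of charge $z$ is therefore a linear feasibility problem. By Eq. (7), the same test applies to the Laplace transforms of relaxations that are not exponential.

## TIME CONSTANTS OF THE Na CURRENT IN COUPLED MODELS

A macroscopic current does not give $h^P$ and $h^B$ directly. In a coupled model it may have the HH form even though the gates are not independent [4,5]. We now assume only that the step response has this form.

Call a positive function on $J$ *$z$-admissible* if it extends analytically to $\Omega_z$ and takes no value in $(-\infty,0]$ there. Fix a finite holding potential $u_0$. Let $O(t,u)$ be the probability of a given set of states at time $t$ after a step from equilibrium at $u_0$ to $u$. Write

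$$h(t)=h_\infty+(h_0-h_\infty)e^{-\omega_ht},\qquad m(t)=m_\infty+(m_0-m_\infty)e^{-\omega_mt},$$

where every parameter may depend on $u$.

**Theorem 2.** *Suppose that, along a sequence of schemes of charge $z$, $O(t,u)$ converges for all $t>0$ and $u\in J$ to either*

*(i) $h(t)$, with $\omega_h>0$, or*

*(ii) $m(t)^3h(t)$, with $0<\omega_h<\omega_m/2$.*

*Assume that $h_\infty$ and $h_0-h_\infty$, and in case (ii) also $m_\infty$ and $m_0-m_\infty$, do not vanish on $J$. Then $\omega_h$ is $z$-admissible, and in case (ii) so is $\omega_m$.*

Let $\chi$ now be the indicator of the observed set. For one scheme, the Laplace transform of $O$ is

$$F(\lambda,u)=\sum_i\pi_i(u_0)x_i,\qquad(\lambda W+L)x=W\chi .$$

Let $\lambda>0$ and $u=v+iy\in\Omega_z$. All the numbers $w_i(u)$ and $c_{ij}(u)$ have arguments within $z|y|/2$ of $zy/2$, so for every complex vector $x$,

$$|x^*(\lambda W+L)x|\ge\lambda\cos(zy/2)\sum_iw_i(v)|x_i|^2 .$$

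The matrix is therefore invertible. For the solution $x$, the Cauchy-Schwarz inequality gives $\sum\pi_i(v)|x_i|^2\le[\lambda\cos(zy/2)]^{-2}$. Since $\pi_i(u_0)\le e^{z|v-u_0|}\pi_i(v)$,

$$|F(\lambda,u)|\le\frac{e^{z|v-u_0|/2}}{\lambda\cos(zy/2)} . \tag{9}$$

This bound does not depend on the scheme. The transforms converge on $J$, so by Vitali's theorem they converge throughout $\Omega_z$, for each $\lambda>0$, to an analytic function of $u$. We again call it $F$.

On $J$, the limiting response is a sum of $N$ exponentials with distinct frequencies $\omega_j$ and nonzero amplitudes. Counting the zero frequency, $N=2$ in case (i) and $N=8$ in case (ii). Thus

$$F(\lambda,u)D(\lambda,u)=A(\lambda,u),\qquad D=\prod_j(\lambda+\omega_j), \tag{10}$$

where $A$ is a polynomial in $\lambda$ of degree less than $N$ that is coprime to $D$.

At $\lambda=1,\dots,2N$, Eq. (10) is a linear system for the $2N$ unknown coefficients of $A$ and $D$. It is nonsingular on $J$. Indeed, a homogeneous solution $A_1,D_1$, both of degree less than $N$, makes $AD_1-DA_1$ a polynomial of degree less than $2N$ with $2N$ zeros. Then $D$ divides $D_1$, and $D_1=A_1=0$.

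By Cramer's rule the coefficients extend meromorphically to $\Omega_z$, and Eq. (10) persists there for every $\lambda>0$. The resultant of $A$ and $D$ is meromorphic and not identically zero. A positive root of $D$ would also be a root of $A$, by Eq. (10). Hence, outside a countable set of $u$, the polynomial $D$ has no positive root.

We next show that the frequencies themselves are meromorphic. In case (i) this follows from $D=\lambda(\lambda+\omega_h)$.

In case (ii), the eight frequencies are the subset sums of the three numbers $\omega_m,2\omega_m,\omega_h$. Let $S_n$ be the power sums of these three numbers, and $e_1,e_2,e_3$ their elementary symmetric functions. The first, second and fourth cumulants of the uniform distribution on the eight frequencies are $S_1/2$, $S_2/4$ and $-S_4/8$. These cumulants are polynomials in the coefficients of $D$. The identities

$$S_1=e_1,\qquad S_2=e_1^2-2e_2,\qquad S_4=e_1^4-4e_1^2e_2+2e_2^2+4e_1e_3$$

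then show that $e_1,e_2,e_3$ are meromorphic. Substitution verifies that

$$\omega_m=\frac{4e_1e_2-49e_3}{12e_1^2-42e_2},\qquad\omega_h=e_1-3\omega_m, \tag{11}$$

where the denominator is $6(4\omega_m-\omega_h)(\omega_m-2\omega_h)$, which is positive on $J$.

Let $\omega$ be $\omega_h$ or $\omega_m$. The identity $D(-\omega(u),u)=0$ extends to $\Omega_z$, so $\omega$ is real and negative at no more than countably many points. A nonconstant meromorphic function is an open map. If it had a zero, a pole or a negative value, it would take a whole interval of negative values. Hence it has none of these. The constant case is immediate, and Theorem 2 is proved.

The rate functions of Theorem 1 are also $z$-admissible. For $\mathrm{Im}\,u\ge0$, the functions $G$, $Z_P$, $Z_B$ and $M=(1/Z_P+1/Z_B)^{-1}$ are nonzero and have arguments in $[0,z\,\mathrm{Im}\,u]$. Each of $\alpha$, $\beta$ and $\alpha+\beta=G/M$ is a ratio of two of them. Admissibility has the following consequences at real potentials.

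**Corollary.** *(a) If $\kappa$ is $z$-admissible and $r=d\ln\kappa/du$, then*

$$r^2+2|r'|\le z^2 . \tag{12}$$

*For all real $u$ and $d$, the function $\kappa$, and likewise $1/\kappa$, satisfies*

$$\sqrt{\kappa(u-d)}+\sqrt{\kappa(u+d)}\le2\cosh(zd/2)\sqrt{\kappa(u)} . \tag{13}$$

*(b) The lowest nonzero frequency $\omega_1(u)$ of every scheme of charge $z$ satisfies Eq. (13).*

*(c) Every $z$-admissible function equals $\alpha+\beta$ for a pair with nonconstant steady state that is realizable with charge $2z+\eta$, for any $\eta>0$.*

For (a), $\arg\kappa$ is harmonic in the upper half of the $K$ plane, is bounded by $\pi$ in modulus, and vanishes for $K>0$. Its Poisson integral gives the exponential representation familiar from [18],

$$\ln\kappa=\text{const}+\int_0^\infty\Big(\frac1{1+t}-\frac1{K+t}\Big)\xi(t)\,dt,\qquad|\xi|\le1 . \tag{14}$$

Differentiating, and then substituting $x=(t-K)/(t+K)$, we obtain

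$$r=\frac z2\int_{-1}^1\xi\,dx,\qquad r'=\frac{z^2}2\int_{-1}^1x\,\xi\,dx .$$

Thus $c=r/z$ lies in $[-1,1]$, and

$$\pm\frac{2r'}{z^2}+2c^2=\int_{-1}^1(c\pm x)\,\xi\,dx\le\int_{-1}^1|c\pm x|\,dx=1+c^2 ,$$

which is Eq. (12).

It follows that $Y=\kappa^{\pm1/2}$ satisfies $Y''\le z^2Y/4$. As a function of $d$, the sum $Y(u+d)+Y(u-d)$ satisfies the same inequality and has zero derivative at $d=0$. Variation of constants gives Eq. (13).

Both bounds are attained. The choice $Z_P=1$, $Z_B=e^{zu}$, $G=1+e^{zu}$ gives $\alpha+\beta=4\cosh^2(zu/2)$, for which equality holds everywhere. The corresponding schemes of Theorem 1 satisfy case (i) of Theorem 2 on any interval not containing $u_0$.

For (b), fix $u$, let $f$ be an eigenvector for $\omega_1(u)$, and set

$$\kappa(v)=\frac{E_v(f)}{\min_c\sum_iw_i(v)(f_i-c)^2}.$$

By the Lemma this is a ratio of nonzero members of $\mathcal S_z$. Their arguments lie in $[0,z\,\mathrm{Im}\,v]$ for $\mathrm{Im}\,v\ge0$, by Eq. (4), so $\kappa$ is $z$-admissible. Rayleigh's principle gives $\omega_1(v)\le\kappa(v)$, with equality at $v=u$. Eq. (13) for $\kappa$ therefore implies it for $\omega_1$.

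For (c), Eq. (14) gives $|\arg\kappa|\le z|\mathrm{Im}\,u|$. Take

$$Z_P=e^{zu},\qquad Z_B=e^{(z+\eta)u},\qquad G=\frac{\kappa(u)\,e^{zu}}{1+e^{-\eta u}} .$$

In the upper half of $\Omega_{2z+\eta}$, the function $G$ is analytic and its argument lies in $[0,(2z+\eta)\,\mathrm{Im}\,u]$. Hence $G\in\mathcal S_{2z+\eta}$. Theorem 1 applies, and $G/Z_P+G/Z_B=\kappa$. This completes the proof.

Admissibility thus decides whether a prescribed time constant can arise, as in case (i), with any finite charge. It also determines the infimum of the possible charges to within a factor of two. A Gaussian time constant is excluded for every $z$, because $r$ is unbounded, and so is a piecewise formula with a corner in $J$. Rate functions with quadratic exponents [8] are not realizable for the same reason as the Gaussian.

For the squid axon we use the HH functions in the form given in [4], with $k_BT/e=25$ mV. With $x=e^{-(V+20)/20}$ and $a=0.07e^{-3/2}$,

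$$\alpha_h=ax,\qquad\beta_h=\frac1{1+x^2}.$$

The largest logarithmic slope of $\alpha_h+\beta_h$ corresponds to only about 1.6 charges. However, $\alpha_h+\beta_h$ vanishes when $x^3+x+1/a=0$. This cubic has the real root $-\rho$, with $\rho\approx3.9172$, and two complex roots with arguments $\pm\varphi$, where

$$\cos\varphi=\frac{\rho}{2\sqrt{\rho^2+1}},\qquad\varphi\approx1.0650 .$$

Since $x\propto e^{-1.25u}$, there is a zero at $|\mathrm{Im}\,u|=\varphi/1.25$. By Theorem 2,

$$z\ge1.25\,\pi/\varphi>3.68 . \tag{15}$$

Conversely, $Z_P=1+x^{-2}$, $Z_B=x^{-3}/a$ and $G=x^{-2}$ realize the HH pair with charge $3.75$, which is also the limiting slope of $\ln(\beta_h/\alpha_h)$. The formula for $\tau_h$ alone, if exact on any interval, therefore fixes the least charge to within two percent without using the steady-state curve.

## VOLTAGE CLAMP FROM EXTREME HOLDING POTENTIALS

In [4], Eq. (1) is identified from two solutions of the master equation, which start in the states reached at very negative and very positive potentials. This is sound for the three-state process considered there, because its intermediate state is short-lived. For an unknown mechanism, these two experiments impose no restriction at all.

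**Theorem 3.** *Let $z>0$, and let $\alpha,\beta$ be continuous and positive on a compact interval $J$. There is a sequence of schemes of charge $z$, each with exactly one state of charge $0$, which is permissive, and exactly one of charge $z$, which is inactivated, with the following property. For all $t>0$ and $u\in J$, the probabilities of $P$ starting from these two states converge to the solutions of Eq. (1) with $h(0)=1$ and $h(0)=0$.*

The two initial states are the limits of $\pi(u_0)$ as $u_0\to-\infty$ and $u_0\to+\infty$. The construction lets the channel estimate the clamp potential by counting the outcomes of repeated trials, an idea familiar from chemoreception [19].

Take a binary tree of depth $N$ whose nodes are permissive and have charge $z/2$. The state of charge $0$ passes to its root at rate $R$. Each node that is not a leaf passes to its left child at rate $R$. It also passes, at rate $Re^{zu/4}$, to a permissive state of charge $3z/4$, and from there to its right child at rate $R$. The probability of each right turn is

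$$p(u)=\frac1{1+e^{-zu/4}} .$$

Let $u_n$ be the point of $J$ at which $p$ is closest to $n/N$. Join each leaf reached by $n$ right turns to its own inactivated state of charge $z/2$, with constant inactivation and recovery rates $\beta(u_n)$ and $\alpha(u_n)$.

Attach a second such tree to the state of charge $z$, with the labels permissive and inactivated exchanged and with the same inactivation and recovery rates at the leaves. Join the states of charge $0$ and $z$ by one edge. Give every rate not yet specified the prefactor $\varepsilon$, with the voltage dependence required by Eq. (2).

Each barrier charge can be taken at one end of its edge. The whole graph is a tree, so weights satisfying Eq. (2) can be assigned successively along its edges, whatever the prefactors. It is therefore a scheme of charge $z$.

As $\varepsilon\to0$, the descent through either tree becomes irreversible. As $R\to\infty$, its duration tends to zero. The probability of $P$ then becomes the average of the solutions of Eq. (1) with rates $\alpha(u_n),\beta(u_n)$ and the required initial value, where $n$ is binomial with parameters $N$ and $p(u)$. As $N\to\infty$, Chebyshev's inequality gives $u_n\to u$ in probability.

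Each of these three limits is uniform for $u\in J$ and for $t$ in a compact subset of $(0,\infty)$. A diagonal sequence proves the theorem.

Sufficiently large finite holding potentials can replace the two limits for each scheme in the sequence. There is no conflict with Theorem 2, in which $u_0$ remains fixed while the accuracy improves.

## CONCLUSION

The two-stage process was introduced in [4] to explain the saturation of particular empirical rate functions. Among reversible schemes with exponential rates and gating charge at most $z$, it is a sufficient building block for every gate with two-state kinetics. The rate functions of such a gate are exactly those of Eq. (5), and their compatibility with a given charge is a linear problem.

Under the hypotheses of Theorem 2, the macroscopic current from one holding potential already restricts the time constants, however activation and inactivation are coupled. Their slope and curvature are limited jointly by Eq. (12). The three-point inequality (13) also holds, with no approximation, for the lowest frequency of every scheme. Agreement with the rate equation only from unboundedly large holding potentials gives no lower bound on the charge.

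The realizing schemes may require many states and very fast transitions. If a response of the form in Theorem 2 has a time constant that is not $z$-admissible, then no scheme of charge $z$ can reproduce it within some positive uniform error, but we have not estimated that error. In particular, Eq. (15) is a statement about the HH formula, and is not an error analysis of the original measurements.
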